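# The spectral edge of a large real antisymmetric random matrix with growing mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edge of the semicircle for a real antisymmetric matrix of even size $N$, whose entries above the diagonal are independent with mean $J_0/N$ and variance $1/N$. As $J_0$ increases, eigenvalues leave the semicircle at a sequence of critical values. These transitions overlap when $J_0$ is of order $N^{1/3}$. Suppose that $J_0N^{-1/3}$ has a positive limit, that $J_0$ converges modulo $\pi$, and that the standardized entries have bounded moments of every order. We prove that the edge eigenvalues, together with their labels, converge to a determinantal process whose kernel is the Airy kernel deformed by a ratio of two sines. The process has no largest point and depends periodically on $J_0$. Its density, averaged over one period, is exactly the Airy density convolved with a Cauchy law. For Gaussian entries and $N^{1/3}\ll J_0\ll N$ we obtain the sine process instead.

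## I. Introduction

Let $N=2n$, and let $J$ be a real antisymmetric $N\times N$ matrix with entries
$$J_{ij}=\frac{J_0}{N}+\frac{X_{ij}}{\sqrt N},\qquad i<j. \tag{1}$$
The $X_{ij}$ are independent, have mean $0$ and variance $1$, and satisfy $\mathbb E|X_{ij}|^p\le C_p$ for every $p$. Their laws may depend on $i,j,N$. We write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of the Hermitian matrix $H=iJ$. The matrix $\mathbb EH$ has full rank, with eigenvalues
$$\theta_l=\frac{J_0}{N}\cot\frac{\pi(2l-1)}{2N},\qquad l=1,\dots,N .$$

For $J_0=0$ the spectrum fills the semicircle on $[-2,2]$. A symmetric matrix with non-zero mean has one critical mean, beyond which one eigenvalue separates [1]. In the antisymmetric case Katsevich and Meshcheriakov [2] found, by the replica method, a whole sequence of critical means,
$$J_k^{\rm crit}=N\tan\frac{\pi(2k-1)}{2N}. \tag{2}$$
The pair $\pm(\theta_k+1/\theta_k)$ separates when $J_0>J_k^{\rm crit}$, that is, when $\theta_k>1$. For tournaments the first threshold was proved in [3]. A similar sequence of thresholds appears for a correlated Wigner matrix in [4].

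An isolated transition of this kind was described by Baik, Ben Arous and Péché (BBP) [5, 6]. It takes place in a window of relative width $N^{-1/3}$. For $k\ll N$ the values (2) are about $\pi$ apart, so their windows should begin to overlap at $k\sim N^{1/3}$. Our goal is to find what happens at the edge then.

Put $\varepsilon=N^{-1/3}$, and let $k=k_N\ge1$ and $J_0$ satisfy
$$\pi k\varepsilon\to a\in[0,\infty),\qquad J_0=J_k^{\rm crit}(1+\varepsilon\sigma_N),\qquad \sigma_N\to\sigma\in\mathbb R. \tag{3}$$
For $a>0$ this means that $\varepsilon J_0\to a$ and $J_0=\pi(k-\frac12)+a\sigma+o(1)$. Define
$$\chi(\zeta)=\frac{\sin a(\zeta-\sigma)}{a},\qquad \zeta_j=\sigma-\frac{\pi j}{a}\quad(j\in\mathbb Z).$$
For $a=0$ we read this as $\chi(\zeta)=\zeta-\sigma$, with $\zeta_0=\sigma$, $\zeta_j=+\infty$ for $j<0$, and $\zeta_j=-\infty$ for $j>0$. Choose $b,\gamma>0$ such that $-b$ and $\gamma$ are not zeros of $\chi$. Define a complex measure $\nu$ and a kernel $K$ by
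$$\int F\,d\nu=\int_{-b+i\mathbb R}\frac{F(\zeta)}{\chi(\zeta)}\frac{d\zeta}{2\pi i}+\sum_{-b<\zeta_j<\infty}\frac{F(\zeta_j)}{\chi'(\zeta_j)},$$
$$K(x,y)=\int\nu(d\zeta)\int_{\gamma+i\mathbb R}\frac{d\omega}{2\pi i}\,\frac{e^{\omega^3/3-y\omega}}{e^{\zeta^3/3-x\zeta}}\,\frac{\chi(\omega)}{\omega-\zeta}. \tag{4}$$
All vertical lines are oriented upwards. The choice $\chi\equiv1$ would give the Airy kernel.

We prove that, under (1) and (3), the variables $N^{2/3}(\lambda_{k+j}-2)$ converge jointly to the points of the determinantal process with kernel $K$. Here $j\in\mathbb Z$ if $a>0$, and $j\ge0$ if $a=0$. Their joint law is given by a Fredholm determinant (Theorems 1 and 2). In particular, for $a>0$ the number of eigenvalues above $2$ is of order $N^{1/3}$, but its difference from $k$ has a limit law. Theorem 3 describes the limiting process. For $N^{1/3}\ll J_0\ll N$ we treat only Gaussian entries, and show that the local limit at $2$ is the sine process, whether or not $J_0$ is critical.

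The closest earlier results are the following.

- For antisymmetric Gaussian noise and a perturbation of fixed rank, Bykhovskaya, Espana and Fan [7] obtained the edge fluctuations away from criticality. They leave open the critical case and the fluctuations for non-Gaussian noise.
- For $a=0$, (4) is the rank-one BBP kernel. Airy kernels with infinitely many parameters were proposed by Borodin and Péché [8] and constructed by Dimitrov [9]. There the zeros of the deforming function are bounded above, and those going to infinity have summable reciprocals. For $a>0$ the function $\chi$ has neither property.
- Johansson [10] treated Dyson Brownian motion started from equidistant points. This is the bulk counterpart of our problem, with a quadratic exponent in place of the cubic one.

The proof has four steps.

1. For Gaussian entries, write the generating function of the number of eigenvalues above given levels as a determinant, with the contribution of the outliers factored out exactly.
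2. Pass to the limit, using the explicit characteristic polynomial of $\mathbb EH$.
3. Bound the resolvent of $H$ for general entries. This is possible because the trace norm of $\mathbb EH$ is only $O(J_0\log N)$.
4. Replace the entries by Gaussian ones.

The $\lambda_l$ are the one-particle energies of the SYK$_2$ model with non-zero mean couplings, which motivated [2]. The model (1) also contains the normalized skew adjacency matrix of a random tournament in which $i$ beats $j>i$ with probability $(1+\beta)/2$. There $J_0=\beta\sqrt{N/(1-\beta^2)}$, so the transitions overlap at bias $\beta\sim aN^{-1/6}$.

Throughout, $C$ and $c$ denote positive constants independent of $N$.

## II. The technique

In this section $H=W+B$, where $W$ is the Gaussian matrix $iJ$ with $J_0=0$. The matrix $B$ may be any purely imaginary antisymmetric matrix with eigenvalues $\pm\theta_j$, where $\theta_1>\dots>\theta_n>0$. Let $P(z)=\det(z-B)$, and let $p$ be the centred normal density of variance $1/N$.

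The density of $H$ is proportional to $\exp(-\frac N4\operatorname{Tr}(H-B)^2)$. The eigenvalue Jacobian is $V(\lambda^2)^2$, where $V$ is the Vandermonde determinant. Harish-Chandra's formula [11] states that the average of $\exp(\frac N2\operatorname{Tr}OHO^TB)$ over $O\in O(N)$ is a constant times $\det[\cosh N\lambda_i\theta_j]/(V(\lambda^2)V(\theta^2))$. Hence the positive eigenvalues have density proportional to
$$V(\lambda^2)\det[p_j(\lambda_i)]_{i,j\le n},\qquad p_j(x)=p(x-\theta_j)+p(x+\theta_j).$$

Introduce the even polynomials of degree $N-2$
$$\ell_j(w)=\frac{P(w)}{P'(z)}\Big(\frac1{w-z}-\frac1{w+z}\Big)\Big|_{z=\pm\theta_j},\qquad q_j(x)=\int_{\mathbb R}\ell_j(x+it)\,p(t)\,dt .$$
Both signs give the same $\ell_j$. By the mean value property of polynomials, $\int_0^\infty p_jq_l\,dx=\ell_l(\theta_j)=\delta_{jl}$. The positive eigenvalues therefore form a determinantal process with kernel $\sum_jp_j(x)q_j(y)$, and Andréief's identity gives
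$$\mathbb E\prod_{i\le n}g(\lambda_i)=\det\Big[\int_0^\infty g\,p_j\,q_l\,dx\Big]_{j,l\le n}. \tag{5}$$

For any real $\vartheta$ we have
$$p(x-z)\,q_l(y)=N\int_{\vartheta+i\mathbb R}e^{N(w-y)^2/2-N(z-x)^2/2}\,\ell_l(w)\frac{dw}{2\pi i}. \tag{6}$$
Put $\Phi(z)=e^{N(z^2/2-2z+3/2)}P(z)$. After a conjugation, which does not change the process, the kernel becomes
$$K_N(x,y)=N\sum_{z:\,P(z)=0}\int_{\vartheta+i\mathbb R}\frac{\Phi(w)}{\Phi'(z)}\,\frac{e^{N(x-2)(z-1)}}{e^{N(y-2)(w-1)}}\Big(\frac1{w-z}-\frac1{w+z}\Big)\frac{dw}{2\pi i}. \tag{7}$$
This is formula (2.13) of [10].

A local limit of (7) does not tell us which eigenvalue is which. To keep the labels we use (5). Take levels $0<E_1<\dots<E_M$ and non-zero complex numbers $u_1,\dots,u_M$, and set
$$g(x)=\prod_\alpha u_\alpha^{\mathbf 1\{x>E_\alpha\}}=1+\sum_\alpha\kappa_\alpha\mathbf 1\{x>E_\alpha\},\qquad \kappa_\alpha=u_1\cdots u_{\alpha-1}(u_\alpha-1),\qquad u=\prod_\alpha u_\alpha .$$
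Put $y=x$ in (6) and integrate over $x>E$, with the line to the right of $z$. Moving the line to any $\vartheta\ne z$ gives
$$\int_E^\infty p(x-z)q_l(x)\,dx=\mathbf 1\{z>\vartheta\}\,\ell_l(z)+\int_{\vartheta+i\mathbb R}\frac{e^{N(w^2-z^2)/2-NE(w-z)}}{w-z}\,\ell_l(w)\frac{dw}{2\pi i}.$$

Fix $\vartheta>0$ with $P(\vartheta)\ne0$. The matrix in (5) is then $\operatorname{diag}(u^{\mathbf 1\{\theta_j>\vartheta\}})$ plus a matrix of line integrals. We factor out the diagonal matrix, apply $\det(1+XY)=\det(1+YX)$, and conjugate by $P(w)$. The result is the formula on which the rest is based:
$$\mathbb E\prod_\alpha u_\alpha^{\#\{l:\,\lambda_l>E_\alpha\}}=u^{\#\{j:\,\theta_j>\vartheta\}}\det(1+L_N), \tag{8}$$
$$L_N(w,w')=\sum_\alpha\kappa_\alpha\sum_{z:\,P(z)=0}u^{-\mathbf 1\{|z|>\vartheta\}}\frac{\Phi(w)}{\Phi'(z)}\,\frac{e^{-N(E_\alpha-2)(w-z)}}{w-z}\Big(\frac1{w'-z}-\frac1{w'+z}\Big).$$
The determinant is the Fredholm series on $\vartheta+i\mathbb R$ with measure $dw/2\pi i$.

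## III. Edge of the matrix with Gaussian entries

Now let $B=\mathbb EH$ and $\mu=J_0/N$. By the Appendix, $\Phi=e^{Nf}Q$ for $|z|>\mu$, where
$$f(z)=\frac{z^2}2-2z+\frac32+\log z,\qquad Q(z)=\Big(1+\frac{\mu^2}{z^2}\Big)^{N/2}\cos\varphi(z),\qquad \varphi(z)=N\arctan\frac\mu z .$$
We have $f(1)=0$ and $f'(z)=(z-1)^2/z$. We shall use four elementary inequalities:
$$\begin{aligned}
\operatorname{Re}f(\vartheta+it)&\le f(\vartheta)-\tfrac12(1-\vartheta^{-2})t^2, &&\vartheta>1,\\
\operatorname{Re}f(z)&\ge f(r)+(1-r)|z-r|^2, &&|z|=r<1,\\
\operatorname{Re}f'(x+it)&\ge (x-1)^2/x-t^2, &&x\ge1,\\
\operatorname{Re}f(x)&\ge\tfrac12(x-1)^2, &&x\le-\tfrac12 .
\end{aligned} \tag{9}$$
The second follows from $\operatorname{Re}f(re^{it})-f(r)=r(1-\cos t)(2-r-r\cos t)$. There are two regimes.

**• The mean satisfies (3).**

Write $z=1+\varepsilon\zeta$, $w=1+\varepsilon\omega$ and $a_N=\varepsilon J_0$, so that $a_N\to a$. Then $Nf(z)\to\zeta^3/3$ locally uniformly. Since $\varphi(\theta_k)=\pi(k-\frac12)$,
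$$\chi_N(\zeta):=\frac{(-1)^{k-1}}{a_N}Q(z)=\Big(1+\frac{\mu^2}{z^2}\Big)^{N/2}\,\frac{\sin(\varphi(\theta_k)-\varphi(z))}{a_N}.$$
The first factor tends to $1$ uniformly in $|z|\ge\frac12$. As $\theta_k=1+\varepsilon\sigma_N$, the argument of the sine is $a_N(\zeta-\sigma_N)(1+o(1))$ for bounded $\zeta$. Thus $\chi_N\to\chi$ locally uniformly.

Take $\vartheta=1+\varepsilon\gamma$. For large $N$ the number of $\theta_l$ above $\vartheta$ is $k+j_\gamma$, where
$$j_\gamma=\max\{j:\zeta_j>\gamma\}.$$
In (7) and (8), replace the sum over the zeros in $|z|<r=1-\varepsilon b$ by an integral over $|z|=r$. In the variable $\zeta$ this produces a measure $\nu_N$. It equals $d\zeta/(2\pi i\chi_N)$ on the circle and has an atom $1/\chi_N'$ at each zero outside the circle. The following bounds are uniform in $N$.

1. On the $w$-line, (A1) and $|\sin x|\le|x|e^{|x|}$ give $|\chi_N(\omega)|\le Ce^{C|\omega|}$. With (9), this yields $|e^{Nf(w)}\chi_N(\omega)|\le Ce^{-c|\omega|^2}$.
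2. On the support of $\nu_N$, (9) gives $|e^{-Nf(z)}|\le Ce^{-c|\zeta|^2}$. For real $\zeta\ge0$ we use $Nf(z)\ge\int_0^\zeta t^2(1+t)^{-1}dt$.
3. The circle is at distance at least $c\varepsilon$ from the zeros of $P$, so $|\chi_N|\ge c$ on it by (A2). By (A3), the atoms are $c$-separated in $\zeta$ and have mass at most $C(1+|\zeta|^2)$ in modulus.
4. For $w$ on the line and $z$ in the support of $\nu_N$ we have $|w\pm z|\ge c\varepsilon$. For bounded $\omega,\zeta$ we have $\varepsilon/(w+z)\to0$.

The contribution of large $|\zeta|$ and $|\omega|$ is therefore uniformly small, and
$$\varepsilon^2K_N(2+\varepsilon^2x,\,2+\varepsilon^2y)\to K(x,y) \tag{10}$$
locally uniformly. In particular, $K$ does not depend on $b$ or $\gamma$. In the same way, for $E_\alpha=2+\varepsilon^2s_\alpha$, the kernel $\varepsilon L_N(w,w')$ is bounded by $Ce^{-c|\omega|^2}$ and converges pointwise to
$$L(\omega,\omega')=\sum_\alpha\kappa_\alpha\int\nu(d\zeta)\,u^{-\mathbf 1\{\operatorname{Re}\zeta>\gamma\}}\,\frac{e^{\omega^3/3-s_\alpha\omega}}{e^{\zeta^3/3-s_\alpha\zeta}}\,\frac{\chi(\omega)}{(\omega-\zeta)(\omega'-\zeta)}. \tag{11}$$
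By Hadamard's inequality the Fredholm series converge as well.

Put
$$\mathcal N_N(s)=\#\{l:\lambda_l>2+\varepsilon^2s\}-k .$$
We have shown that $\mathbb E\prod_\alpha u_\alpha^{\mathcal N_N(s_\alpha)}\to u^{j_\gamma}\det(1+L)$ for all non-zero $u_\alpha$. Hence the $\mathcal N_N(s)$ have bounded exponential moments and converge jointly in law to integer-valued variables $\mathcal N(s)$.

Set $\lambda_l=+\infty$ for $l\le0$. The inequality $\varepsilon^{-2}(\lambda_{k+j}-2)>s$ is equivalent to $\mathcal N_N(s)\ge j$. So the variables $\varepsilon^{-2}(\lambda_{k+j}-2)$ converge jointly to variables $\xi_j\in[-\infty,\infty]$. By (10), the finite $\xi_j$ form the determinantal process with kernel $K$. It remains to decide which $\xi_j$ are finite.

*The right end.* Keep $b$ fixed, take $\gamma\ge\max(2b,2)$, and use the single level $s=\gamma^2$ with $|u|=1$. Let $d$ be the smaller of $1$ and the distance from $\gamma$ to the zeros of $\chi$. For $S(\zeta)=\zeta^3/3-\gamma^2\zeta$ and real $t$,
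$$\operatorname{Re}S(\gamma+it)=S(\gamma)-\gamma t^2,\qquad \operatorname{Re}S(-b+it)=S(-b)+bt^2,$$
$$S(x)-S(\gamma)=\tfrac13(x-\gamma)^2(x+2\gamma)\ge\tfrac12\gamma(x-\gamma)^2\qquad(x\ge-b).$$
For every finite $\zeta_j$ we have $|\chi'(\zeta_j)|=1$ and $|\chi(\omega)|\le|\omega-\zeta_j|e^{a|\operatorname{Im}\omega|}$. Substitution in (11) gives, with $C$ independent of $\gamma$,
$$|L(\gamma+it,\omega')|\le C|u-1|\,d^{-1}e^{-\gamma d^2/2}\,e^{-t^2}.$$
The average of $\det(1+L)$ over $|u|=1$ is $\mathbb P(\mathcal N(\gamma^2)=j_\gamma)$. Its derivative at $u=1$ is $\mathbb E\mathcal N(\gamma^2)-j_\gamma$. Hadamard's inequality now yields
$$\mathbb P\big(\mathcal N(\gamma^2)\ne j_\gamma\big)+\big|\mathbb E\mathcal N(\gamma^2)-j_\gamma\big|\le Cd^{-1}e^{-\gamma d^2/2}. \tag{12}$$
Let $\gamma\to\infty$ with $d$ bounded below. If $a>0$, then $j_\gamma\to-\infty$, so no $\xi_j$ equals $+\infty$. If $a=0$, then $j_\gamma=-1$ eventually, so $\xi_j=+\infty$ exactly when $j<0$.

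*The left end.* Let $R\to\infty$, along the midpoints between zeros of $\chi$ if $a>0$. Consider $K(-R^2+x/R,-R^2+y/R)$ for bounded $x,y$, starting from $\gamma>R$. Move first the $\zeta$-line and then the $\omega$-line to the wedges which are symmetric about $\mathbb R$ and have upper halves
$$\zeta=iR+(-1+i)t',\qquad\omega=iR+(1+i)t,\qquad t,t'\ge-R .$$
The first move absorbs the atoms to the left of $R$. The second crosses the pole $\omega=\zeta$ when $|\operatorname{Im}\zeta|<R$, and this contributes
$$\int_{-iR}^{iR}e^{(x-y)\zeta/R}\frac{d\zeta}{2\pi i}=R\,\frac{\sin(x-y)}{\pi(x-y)}.$$

On the wedges,
$$\operatorname{Re}(\omega^3/3+R^2\omega)=-2Rt^2-\tfrac23t^3\le-\tfrac43Rt^2,\qquad \operatorname{Re}(\zeta^3/3+R^2\zeta)\ge\tfrac43Rt'^2,$$
and $|\omega-\zeta|^2\ge t^2+t'^2$. The $\zeta$-wedge stays a fixed distance from the zeros of $\chi$, so $|\chi(\omega)/\chi(\zeta)|\le Ce^{C(|t|+|t'|)}$. The double integral is thus $O(R^{-1/2})$. The remaining atoms contribute $O(e^{-R^3/2})$.

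Hence the process near $-R^2$, magnified by $R$, converges to the sine process. It follows that almost surely there are infinitely many finite points below $0$. Since $\mathcal N(0)$ is finite, no $\xi_j$ equals $-\infty$.

**• The mean satisfies $N^{1/3}\ll J_0\ll N$.**

Put $\delta=\sqrt{\mu/2}$ and $\Lambda=N\delta^3$. Then $\delta\to0$, $\Lambda\to\infty$, $J_0\delta=2\Lambda$ and $N\mu^2=o(\Lambda)$. Now write $z=1+\delta\zeta$ and $w=1+\delta\omega$. For bounded $\zeta$ with $\operatorname{Im}\zeta\ge0$,
$$\Phi(z)=\tfrac12(1+i\mu)^Ne^{\Lambda S_N(\zeta)}\big(1+e^{-2i\varphi(z)}\big),\qquad|e^{-2i\varphi(z)}|\le e^{-\Lambda\operatorname{Im}\zeta}.$$
Here, locally uniformly in $\mathbb C$,
$$S_N(\zeta)=\delta^{-3}\Big(\frac{z^2}2-2z+\frac32+\log\frac{z+i\mu}{1+i\mu}\Big)\to S(\zeta)=\frac{\zeta^3}3-2i\zeta .$$
So $S_N$ has a critical point $\zeta_*\to1+i$.

Take the line $\operatorname{Re}\omega=\operatorname{Re}\zeta_*$. Choose $r=1-\delta(1+o(1))$ with $\varphi(r)\in\pi\mathbb Z$, which is possible since $1/J_0=o(\delta)$. Let $\mathcal C$ be the boundary of
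$$\{|z|\le r\}\cup\{\operatorname{Re}z\ge0,\ |\operatorname{Im}z|\le\delta\operatorname{Im}\zeta_*\}.$$
Put $\Phi_*=\frac12|(1+i\mu)^Ne^{\Lambda S_N(\zeta_*)}|=e^{O(\Lambda)}$. We claim that on the upper halves of the two contours
$$|\Phi(w)|\le C\Phi_*e^{-c\Lambda|\omega-\zeta_*|^2},\qquad|\Phi(z)|\ge c\,\Phi_*e^{c\Lambda|\zeta-\zeta_*|^2}. \tag{13}$$
The lower halves are then covered by complex conjugation.

On bounded sets, the upper half of $\mathcal C$ approaches $\{t+i:t\ge-1\}\cup\{-1+it:t\ge1\}$. There (13) follows from the convergence of $S_N$ and its derivatives, because
$$\operatorname{Re}S(1+it)=\tfrac43-(t-1)^2,\qquad\operatorname{Re}S(t+i)=\tfrac43+\tfrac13(t-1)^2(t+2),$$
and $\operatorname{Re}S(-1+it)\ge\frac83$ for $t\ge1$.

On the whole of the contours, (9) gives
$$N\operatorname{Re}f(w)\le\Lambda(C-c|\omega|^2),\qquad N\operatorname{Re}f(z)\ge\Lambda(c|\zeta|^2-C).$$
By (A1), $|Q(w)|\le e^{C\Lambda(1+|\omega|)}$. By (A2), $|Q(z)|\ge ce^{-\Lambda}|z|^{-2}$. Indeed, on the circle $|1/z-1/\theta_l|\ge c/J_0$ by the choice of $r$, and on the rays $|1/z-1/\theta_l|\ge|\operatorname{Im}(1/z)|$. These estimates prove (13) outside a large bounded set.

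In (7), the zeros $z<-r$ contribute $O(e^{-cN})$ at the arguments considered below. To see this, shift their $w$-line by $O(1/J_0)$, so that it is at distance at least $1/N$ from all $\theta_l$. Then use the preceding bounds in $w$, the last line of (9), and (A3).

The sum over the other zeros equals the integral over $\mathcal C$, minus the residue at $z=w$ when $w$ is inside $\mathcal C$. The pole $z=-w$ is outside, and $|w+z|\ge\delta$ on the contours. The contours cross at right angles, so (13) bounds the rescaled double integral by $C\Lambda^{-1/2}$. Integrating the residue, we obtain
$$\frac1{N\delta}K_N\Big(2+\frac x{N\delta},\,2+\frac y{N\delta}\Big)=e^{(x-y)\operatorname{Re}\zeta_*}\,\frac{\sin((x-y)\operatorname{Im}\zeta_*)}{\pi(x-y)}+O(\Lambda^{-1/2})$$
for bounded $x,y$. The exponential factor is a conjugation, and $N\delta=\sqrt{NJ_0/2}$.

The two regimes together give the following.

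**Theorem 1.** *Let $N$ be even and let the $X_{ij}$ be standard Gaussian.*

*(a) Assume (3). Let $j$ range over $\mathbb Z$ if $a>0$, and over $j\ge0$ if $a=0$. Then $N^{2/3}(\lambda_{k+j}-2)$ converge in finite-dimensional distributions to real variables $\xi_j$, which form the determinantal process with kernel (4). The counts $\mathcal N_N(s)$ converge jointly to variables $\mathcal N(s)$ with $\{\mathcal N(s)\ge j\}=\{\xi_j>s\}$. For $s_1<\dots<s_M$ and non-zero $u_\alpha$,*
$$\mathbb E\prod_\alpha u_\alpha^{\mathcal N(s_\alpha)}=u^{j_\gamma}\det(1+L), \tag{14}$$
*where $L$ is the kernel (11) on $\gamma+i\mathbb R$ with measure $d\omega/2\pi i$.*

*(b) If $J_0N^{-1/3}\to\infty$ and $J_0/N\to0$, the points $\sqrt{NJ_0/2}\,(\lambda_l-2)$ converge to the determinantal process with kernel $\sin(x-y)/(\pi(x-y))$.*

## IV. Edge of the matrix with general entries

We return to the general model (1), assume (3), and reduce the problem to the Gaussian case. We use Green function comparison [12], with the interpolation of [13]. The usual local laws for deformed matrices cannot be applied directly, because the deterministic approximation to the resolvent is unbounded in norm here. We therefore derive the bounds we need from the law for $W=H-B$.

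Write $Y\prec y$, or $Y=O_\prec(y)$, if $\mathbb P(|Y|>N^{t}y)\le N^{-D}$ for all fixed $t,D>0$ and large $N$. Let $m(z)$ solve $m^2+zm+1=0$ with $\operatorname{Im}m>0$. We use the isotropic semicircle law, which originates in [14], in the form of [15, Theorem 1.9] with zero expectation:

> Let $W$ be Hermitian, with independent centred entries on and above the diagonal. Suppose $\mathbb E|W_{ij}|^2=N^{-1}(1+O(\delta_{ij}))$ and $\mathbb E|\sqrt NW_{ij}|^p\le C_p$ for all $p$. Then, for deterministic unit vectors $x,y$ and bounded $z$ with $\eta=\operatorname{Im}z\ge N^{-1+c}$,
> $$\langle x,((W-z)^{-1}-m)y\rangle\prec\sqrt{\frac{\operatorname{Im}m}{N\eta}}+\frac1{N\eta}.$$

These hypotheses allow a zero diagonal and purely imaginary entries.

*The resolvent.* Fix $\tau=1/200$, and put $\eta=\varepsilon^2N^{4\tau}$, $z_0=2+i\eta$ and $m=m(z_0)$. Then $-1/m=1+\sqrt{i\eta}+O(\eta)$. So $\mathcal E=(W-z_0)^{-1}-m$ satisfies $\langle x,\mathcal Ey\rangle\prec\varepsilon N^{-\tau}$.

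Set $U=(1+mB)^{-1}$ and $T=BU$, and let $U_l,T_l$ be their eigenvalues on the eigenvectors $v_l$ of $B$. We have $|U_l|\le C/(|\theta_l-1|+\varepsilon)$. By (A3), the $\theta_l\ge\frac12$ are $c\varepsilon$-separated. Together with (A4), this gives
$$\sum_l|T_l|\le C\varepsilon^{-1}\log N,\qquad\sum_l|U_l|^2\le CN,\qquad\sum_l|U_l|^4\le C\varepsilon^{-4}. \tag{15}$$
All coordinates of $v_l$ have modulus $N^{-1/2}$, and $U=1-mT$. Therefore
$$|Ue_i|=|U^*e_i|\le C,\qquad U_{ij}=\delta_{ij}+O(\varepsilon^2\log N). \tag{16}$$

For $G(z)=(H-z)^{-1}$, the resolvent identity gives
$$G(z_0)=mU+U\mathcal FU,\qquad\mathcal F=\mathcal E(1+T\mathcal E)^{-1}=\mathcal E-\mathcal FT\mathcal E .$$
The inverse exists because $1+T\mathcal E=U(H-z_0)(W-z_0)^{-1}$. In components,
$$\langle x,\mathcal Fy\rangle=\langle x,\mathcal Ey\rangle-\sum_l\langle x,\mathcal Fv_l\rangle\,T_l\,\langle v_l,\mathcal Ey\rangle .$$
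By (15), $\sum_l|T_l\langle v_l,\mathcal Ey\rangle|\prec N^{-\tau}$. Taking the maximum over $y\in\{v_1,\dots,v_N\}$ and absorbing the sum, we get $\langle x,\mathcal Fv_l\rangle\prec\varepsilon N^{-\tau}$. The same equation then gives this bound for every deterministic unit vector $y$.

Since $\operatorname{Im}(mU)=(\operatorname{Im}m)U^*U$, we conclude that
$$G_{ij}(z_0)+\delta_{ij}\prec\varepsilon N^{2\tau},\qquad\langle x,\operatorname{Im}G(z_0)\,x\rangle\prec\varepsilon N^{2\tau}|Ux|^2. \tag{17}$$

To move closer to the real axis, put $\delta_0=N^{-8\tau}$, $\psi=\varepsilon N^{14\tau}$ and
$$\mathcal D=\{2+\varepsilon^2(s+it):\ |s|\le C,\ \delta_0\le|t|\le2\delta_0\}.$$
For real $\lambda$ and $z\in\mathcal D$,
$$\Big|\frac1{\lambda-z}-\frac1{\lambda-z_0}\Big|\le CN^{12\tau}\operatorname{Im}\frac1{\lambda-z_0}.$$
The spectral theorem, the Cauchy–Schwarz inequality, (16) and (17) now give, simultaneously for all $z\in\mathcal D$,
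$$\langle x,(G(z)-G(z_0))y\rangle\prec\psi\,|Ux|\,|Uy|,\qquad G_{ij}(z)+\delta_{ij}\prec\psi. \tag{18}$$

*Smoothing the counts.* Let $h$ be a Lipschitz function which equals $0$ to the left of a bounded interval and $1$ to its right. Write $x_l=\varepsilon^{-2}(\lambda_l-2)$, and let $\mathcal P_t(x)=t/(\pi(x^2+t^2))$ be the Cauchy density. The function
$$2\mathcal P_{\delta_0}(x)-\mathcal P_{2\delta_0}(x)=\frac{6\delta_0^3}{\pi(x^2+\delta_0^2)(x^2+4\delta_0^2)}$$
is a probability density. Its convolution $\tilde h$ with $h$ satisfies $|\tilde h(x)-h(x)|\le C\delta_0/(1+x^2)$. By (16) and (17),
$$\sum_l|\tilde h(x_l)-h(x_l)|\le C\delta_0\,\eta\operatorname{Tr}\operatorname{Im}G(z_0)\prec N^{-2\tau}. \tag{19}$$

Let $Y$ be a fixed real linear combination of quantities $\sum_l\tilde h(x_l)-k$, for finitely many such $h$. Up to an additive constant, $Y=\operatorname{Tr}F(H)$ with
$$F'(\lambda)=\int_{\mathcal D}\frac{\varpi(dz)}{\lambda-z}.$$
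The complex measure $\varpi$ has bounded variation and total mass zero. This follows by writing each Cauchy density as a difference of two simple fractions.

Let $\partial=\partial_{ij}$ be the derivative in $J_{ij}$, $i<j$. Then $\partial H=\Delta$, where $\Delta=\Delta_{ij}=i(e_ie_j^T-e_je_i^T)$, and
$$\partial^pY=(-1)^{p-1}(p-1)!\int\operatorname{Tr}\big[(G\Delta)^p\big]\,d\varpi .$$
Insert $G=-1+(G+1)$. The term without $G+1$ does not depend on $z$ and integrates to zero. Using (18) and $\Delta^3=\Delta$, we find
$$\partial^pY\prec\psi\quad(1\le p\le4),\qquad\partial^3Y=6\,\partial Y+O_\prec(\psi^2).$$
Hence $\Theta=e^{iY}$ satisfies
$$\partial^3\Theta=6i\,\Theta\,\partial Y+O_\prec(\psi^2),\qquad\partial^4\Theta\prec\psi. \tag{20}$$
These bounds hold uniformly when $X_{ij}$ is replaced by any number in $[-N^\tau,N^\tau]$, since this changes the entries of $G$ by $O_\prec(N^{\tau-1/2})$. All these derivatives are also bounded deterministically by $N^C$, so exceptional events are negligible in expectations.

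*Comparison.* For $t\in[0,1]$, form $H^t$ by keeping each $X_{ij}$ independently with probability $t$, and otherwise replacing it by an independent standard Gaussian. The preceding estimates hold for $H^t$ uniformly in $t$.

The derivative of $\mathbb E\Theta(H^t)$ is a sum over $i<j$. Each term is the difference of two expectations, in which the entry $(i,j)$ has the original law and the Gaussian law respectively. Expand both to third order about $X_{ij}=0$. The terms of order at most two cancel. In the third-order term we restore the entry of $H^t$, at the cost of one more fourth-order error. With (20), this gives
$$\frac d{dt}\mathbb E\Theta=iN^{-3/2}\,\mathbb E\Big[\Theta\sum_{i<j}(\mathbb EX_{ij}^3)\,\partial_{ij}Y\Big]+O\big(N^{o(1)}(N^{1/2}\psi^2+\psi)\big).$$

The sum in brackets equals $\int\operatorname{Tr}[\Xi\,(G(z)-G(z_0))]\,\varpi(dz)$, where $\Xi=\sum_{i<j}(\mathbb EX_{ij}^3)\Delta_{ij}$. The matrix $\Xi$ is deterministic and Hermitian, with Hilbert–Schmidt norm at most $CN$. Apply (18) to its eigenvectors, and then use (15):
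$$\operatorname{Tr}[\Xi\,(G(z)-G(z_0))]\prec\psi\operatorname{Tr}(|\Xi|U^*U)\le C\psi N\varepsilon^{-2}.$$
Altogether,
$$\Big|\frac d{dt}\mathbb E\Theta\Big|\le N^{-1/6+28\tau+o(1)}\to0 .$$

By (19), the joint characteristic functions of the variables $\sum_lh(x_l)-k$ differ from their Gaussian counterparts by $o(1)$. The Gaussian variables are tight by Theorem 1, so both families have the same subsequential limits. For each level $s$ and each $t>0$, choose $h^\pm$ with
$$\mathbf 1\{x>s+t\}\le h^-(x)\le\mathbf 1\{x>s\}\le h^+(x)\le\mathbf 1\{x>s-t\}.$$
Since $K$ is locally bounded, $\mathbb P(\mathcal N(s-t)\ne\mathcal N(s+t))\le Ct$. Letting $N\to\infty$ and then $t\to0$ shows that the $\mathcal N_N(s)$ converge jointly to the $\mathcal N(s)$. The counts determine the labelled eigenvalues, so we have proved the main result.

**Theorem 2.** *Let $N$ be even. Let the $X_{ij}$ in (1) be independent, with mean $0$, variance $1$ and uniformly bounded moments of every order. Under (3), all conclusions of Theorem 1(a) hold, with the same limit. In particular, $\#\{l:\lambda_l>2\}-k$ converges in law to the variable $\mathcal N(0)$ given by (14).*

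## V. The limiting spectrum

In this section $a>0$.

Replacing $\sigma$ by $\sigma+\pi/a$ corresponds to increasing $J_0$ by $\pi$. It changes the signs of $\chi$ and $\nu$, leaves $K$ and $L$ unchanged, and increases $j_\gamma$ by one. By (14), the law of the configuration is unchanged and every label moves by one.

Next apply (12) with $\gamma=\zeta_j\pm\zeta_j^{-1/4}$ and $j\to-\infty$. The values of $j_\gamma$ are $j-1$ and $j$, and the error probabilities are summable. By the Borel–Cantelli lemma, almost surely
$$\big|\sqrt{\xi_j}-\zeta_j\big|\le\zeta_j^{-1/4}\quad\text{for all sufficiently negative }j. \tag{21}$$
So a single configuration determines $a$, and determines $\sigma$ modulo $\pi/a$.

Finally, let $\rho(x)=K(x,x)$, and let $\bar\rho$ be its average over $\sigma\in[0,\pi/a]$. Differentiation in $x$ removes the pole $\omega=\zeta$ from (4). The atoms of $\nu$ can then be written as a loop integral and joined to the vertical line. This gives
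$$-\rho'(x)=2\operatorname{Re}\int_\Sigma\frac{d\zeta}{2\pi i}\int_{\gamma+i\mathbb R}\frac{d\omega}{2\pi i}\,\frac{e^{\omega^3/3-x\omega}}{e^{\zeta^3/3-x\zeta}}\,\frac{\chi(\omega)}{\chi(\zeta)},$$
where $\Sigma$ runs in $\operatorname{Im}\zeta\ge1$ from $+\infty+i$ to $\infty e^{2\pi i/3}$. We have
$$\frac{\chi(\omega)}{\chi(\zeta)}=\cos a(\omega-\zeta)+\sin a(\omega-\zeta)\cot a(\zeta-\sigma).$$
For $\operatorname{Im}\zeta>0$ the average of the cotangent over $\sigma$ is $-i$, so the average of the ratio is $e^{-ia(\omega-\zeta)}$. Averaging thus replaces $x$ by $z=x+ia$, as in Lloyd's model with Cauchy disorder [16].

The two integrals now separate. The substitution $\zeta=e^{i\pi/3}t$ gives
$$-\bar\rho'(x)=\operatorname{Re}\Omega(x+ia),\qquad\Omega(z)=2e^{i\pi/3}\operatorname{Ai}(z)\operatorname{Ai}(e^{-2\pi i/3}z)=\operatorname{Ai}(z)\big(\operatorname{Ai}(z)+i\operatorname{Bi}(z)\big).$$
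We used the connection formula [17, 9.2.11]. In the closed upper half-plane the exponential factors $e^{\mp\frac23z^{3/2}}$ of the two Airy functions cancel, so $\Omega$ is bounded there. On the real axis $\operatorname{Re}\Omega=\operatorname{Ai}^2$. Poisson's formula gives $-\bar\rho'=\operatorname{Ai}^2*\mathcal P_a$.

The density of the Airy process is $\rho_{\rm Ai}(x)=\int_x^\infty\operatorname{Ai}^2$. Hence $\bar\rho-\rho_{\rm Ai}*\mathcal P_a$ is constant. The convolution tends to $0$ at $+\infty$. Now take $-b$ and $\gamma$ midway between zeros of $\chi$, with $b\in[1,1+\pi/a]$. Then (12) and the monotonicity of $\mathcal N$ give $\mathbb E\mathcal N(s)=O(\sqrt s)$ as $s\to+\infty$, uniformly over the period. Thus $\int_s^{2s}\bar\rho=O(\sqrt s)$, and the constant is zero.

**Theorem 3.** *For $a>0$ the limit in Theorems 1(a) and 2 has the following properties.*

*(a) The sequence $(\xi_{j+1})_j$ at $\sigma+\pi/a$ has the law of $(\xi_j)_j$ at $\sigma$.*

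*(b) Almost surely there is no largest point, and (21) holds. The point processes for different pairs $(a,\ \sigma\bmod\pi/a)$ are mutually singular.*

*(c) The density averaged over one period is*
$$\frac a\pi\int_0^{\pi/a}K(x,x)\,d\sigma=\frac1\pi\int_{\mathbb R}\frac{a\,\rho_{\rm Ai}(y)}{(x-y)^2+a^2}\,dy .$$

We can now say what becomes of the critical values (2). For $k\ll N^{1/3}$ each is an isolated BBP transition. For $k$ of order $N^{1/3}$ they merge into one periodic family of laws, in which one more eigenvalue leaves the semicircle in each period. For $N^{1/3}\ll k\ll N$ and Gaussian entries, the local limit at $\lambda=2$ no longer distinguishes a critical mean from any other.

## Appendix: The constant antisymmetric matrix

We have $B=i\mu A$, where $A_{ij}=\operatorname{sgn}(j-i)$. If $t^N=-1$, summing geometric series shows that $(t^j)_j$ is an eigenvector of $A$ with eigenvalue $(1+t)/(1-t)$. So $B$ has the eigenvalues $\theta_l$ and the eigenvectors $v_l(j)=N^{-1/2}e^{-i\pi(2l-1)j/N}$. Its characteristic polynomial, also computed in [2], is
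$$P(z)=\tfrac12\big[(z+i\mu)^N+(z-i\mu)^N\big].$$
This equals $z^NQ(z)$ for $|z|>\mu$.

Assume $1\le J_0=o(N)$ and $N$ large, which covers both regimes of Section III. As a function of $1/z$, the phase $\varphi$ has derivative $J_0(1+o(1))$ on the disc $|1/z|\le10$. The disc is convex, so
$$\tfrac12J_0\Big|\frac1z-\frac1{z'}\Big|\le|\varphi(z)-\varphi(z')|\le2J_0\Big|\frac1z-\frac1{z'}\Big|,\qquad|z|,|z'|\ge\tfrac1{10}. \tag{A1}$$

The identity $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$ gives $|\cos\varphi|\ge\frac2\pi\operatorname{dist}(\varphi,\pi\mathbb Z+\frac\pi2)$. If $|z|\ge\frac12$, the point of $\pi\mathbb Z+\frac\pi2$ nearest to $\varphi(z)$ has modulus at most $4J_0$. It therefore equals $\varphi(\theta_l)$ for some $|\theta_l|\ge\frac1{10}$. By (A1),
$$|\cos\varphi(z)|\ge\frac{J_0}\pi\min_l\Big|\frac1z-\frac1{\theta_l}\Big|,\qquad|z|\ge\tfrac12. \tag{A2}$$

Since $\varphi'(z)=-J_0/(z^2+\mu^2)$, and by (A1), the eigenvalues of modulus at least $\frac12$ satisfy
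$$|Q'(\theta_l)|\ge\frac{J_0}{\theta_l^2},\qquad|\theta_l-\theta_{l'}|\ge\frac\pi{8J_0}\quad(l\ne l'). \tag{A3}$$

Finally, the inequality $\cot x\le1/x$ on $(0,\pi/2)$ gives
$$\sum_l|\theta_l|\le CJ_0\log N. \tag{A4}$$
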